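\documentclass[aps,prx,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,hyperref}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\W}{\mathbf{W}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]

\begin{document}
\title{Cluster-Corrected Belief Propagation on the Honeycomb Lattice: An Exact Threshold for Unbranched Loops and Nienhuis's Critical Point for $-2\le n<0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cluster expansion corrects belief propagation (BP) for tensor networks order by order, and it converges when loop corrections decay fast enough. We ask where it stops converging, and find an exact answer on the honeycomb lattice. Consider BP fixed points whose connected loop corrections vanish except on simple cycles, as in the paramagnetic Ising and AKLT networks, and obey $|Z_l|\le Ax^{|l|}$. We prove that the expansion converges absolutely on every finite patch if $x\le(2+\sqrt{2+A})^{-1/2}$, and that this bound is optimal for every $0<A\le2$. This establishes Nienhuis's predicted critical point of the loop $O(n)$ model for all $-2\le n<0$. Strictly below the threshold, convergence survives sufficiently weak branching of the loops. For the honeycomb Ising model, the paramagnetic expansion converges absolutely exactly up to $\beta_*=\frac12\log(\sqrt2+\sqrt3)$, which lies strictly between the Bethe point and the true critical point. The expansion around a magnetized fixed point converges exponentially in a window above the Bethe point, where its magnetization is spurious. In the ordered phase it never converges exponentially, uniformly in the system size.
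\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Many quantities in statistical mechanics and quantum many-body physics are contractions of tensor networks. Belief propagation (BP) estimates such a contraction cheaply by treating the network as a tree~\cite{AA,review}. What it omits is a sum of loop corrections $Z_l$~\cite{CC,Evenbly}. Midha and Zhang~\cite{MZ} reorganized these corrections into a cluster expansion of the free energy, and showed that it converges absolutely and exponentially fast if $Z_l$ decays quickly enough with the length of $l$.

Their Ising benchmark involves two inverse temperatures. At the Bethe point $\beta_{\rm BP}$, message passing begins to break the spin-flip symmetry. At $\beta_c>\beta_{\rm BP}$, the model itself does so. There is also a third, at which the cluster expansion ceases to converge absolutely. No criterion based only on the magnitudes $|Z_l|$ of arbitrary loop weights can go beyond it. Where is this third point, and is it one of the other two?

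Convergence thresholds of cluster expansions in two dimensions are usually only estimated. In this work we compute one exactly, for honeycomb networks whose loop excitations do not branch. For the Ising model the three points are
\begin{equation}\label{eq:three}
\beta_{\rm BP}=\tfrac12\log3\approx0.549,\qquad
\beta_*=\tfrac12\log(\sqrt2+\sqrt3)\approx0.573,\qquad
\beta_c=\tfrac12\log(2+\sqrt3)\approx0.658 .
\end{equation}
Our main contributions are the following.
\begin{enumerate}
\item For unbranched loops with $|Z_l|\le Ax^{|l|}$ and $0<A\le2$, the optimal threshold is $x=(2+\sqrt{2+A})^{-1/2}$ (Theorem~\ref{thm:threshold}).
\item For $-2\le n<0$, the honeycomb loop $O(n)$ model has its critical point at the value $(2+\sqrt{2-n})^{-1/2}$ predicted by Nienhuis~\cite{Nienhuis} (Theorem~\ref{thm:nienhuis}). The point $\beta_*$ is the case $n=-1$.
\item Strictly below the threshold, sufficiently weak branching does not destroy convergence (Theorem~\ref{thm:branch}). As a result, just above $\beta_{\rm BP}$ the expansion repairs a fixed point that lies in the wrong phase (Theorem~\ref{thm:ising}).
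\end{enumerate}

\subsection{Comparison with existing work}

The condition stated in Ref.~\cite{MZ} comes from the Koteck\'y--Preiss criterion~\cite{KP}. At degree three it reads $|Z_l|\le x^{|l|}$ with $x<1/(4\sqrt e)\approx0.152$, and it allows arbitrary branching. Ref.~\cite{MSTA} observes that a weaker condition should suffice when loops with odd vertices vanish. On the honeycomb lattice we find the optimal one, $x\le0.5176\ldots$. Loop decay has been verified for strongly injective states~\cite{MZMAG}, and a convergent loop expansion for the honeycomb AKLT state goes back to Ref.~\cite{KLT}. These results give sufficient conditions only. Zero-free regions of the Ising partition function~\cite{GGHP,PRS,Lis} control the series for Ising weights after terms have been grouped, and do not locate the threshold of absolute convergence. Ref.~\cite{MSTA} calls $(\beta_{\rm BP},\beta_c)$ the confusion regime and regards the magnetized fixed point there as an unsuitable starting point. We show that on part of this interval it nevertheless gives an exponentially convergent series.

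Nienhuis's prediction covers $-2\le n\le2$. It is classical for $n=1$~\cite{Ising} and was proved for $n=0$ by Duminil-Copin and Smirnov~\cite{DCS}. For $1\le n\le2$, macroscopic loops occur at the predicted point~\cite{DGPS}. We know of no earlier proof for any negative $n$.

We use several existing ideas. The equivalence of absolute convergence with positivity at negative activities is due to Scott and Sokal~\cite{SS}, building on Shearer~\cite{Shearer}. With a source on the boundary, Lemma~\ref{lem:identity} is the known identity for Smirnov's parafermionic observable~\cite{Smirnov,DCS,BBDDG}. We also move the source into the bulk, which reweights the loops around it. Such reweighting is familiar from the Coulomb gas. At $n=0$ ours produces nested polygons of fugacity two, whose growth exponents are the subject of Ref.~\cite{nest}. Positive, mutually repelling path weights at negative $n$ appear in Helmuth's loop-weighted walk~\cite{Helmuth}, which he analyzed in high dimensions. Our passage from paths to cycles adapts Refs.~\cite{HW,Hammersley} to these weights.

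\subsection{Organization}

Section~\ref{sec:bp} fixes notation. Section~\ref{sec:cluster} explains the mechanism and states the general theorems. Section~\ref{sec:ising} treats the Ising model, and Section~\ref{sec:discussion} describes what remains open. The main proofs are in the Supplementary Material.

\section{Belief Propagation}\label{sec:bp}

\subsection{Tensor networks on the honeycomb lattice}

Let $\HH$ be the honeycomb lattice with edges of unit length. A \emph{patch} is a finite set $\Lambda$ of $N$ vertices together with the edges between them. The vertices of $\HH$ are the centers of the faces of the dual triangular lattice. Let $P_R$ be the regular hexagon of the dual lattice with $R\ge1$ dual edges on each side and a fixed center, and let $\Omega_R$ be the patch of the $6R^2$ vertices inside it. This patch is connected, and each of its edges lies on a hexagonal face contained in it. Edges leaving $\Omega_R$ cross the boundary of $P_R$ perpendicularly at their midpoints. We write $\partial\Omega_R$ for the vertices of $\Omega_R$ with a neighbor outside. Each has exactly one such neighbor.

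A tensor network on $\Lambda$ has a tensor at each vertex and an index of dimension $\chi$ on each edge. A BP fixed point assigns a message $\mu_{v\to w}$ to each directed edge, such that contracting the tensor at $v$ with the messages from all neighbors other than $w$ gives a multiple of $\mu_{v\to w}$. We assume that opposite messages have nonzero overlap, and that each tensor has nonzero contraction with all its incoming messages. We rescale these numbers to one. The contraction $\ZZ$ of the rescaled network is then the exact value divided by the BP estimate.

\subsection{Loop series expansion}

A \emph{loop} $l$ is a finite connected subgraph with all degrees at least two. Let $|l|$ be its number of edges and $b(l)$ its number of vertices of degree three, which is even. Loops with $b(l)=0$ are \emph{cycles}, and the others are \emph{branched}. A family of loops is \emph{compatible} if its members are vertex-disjoint.

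Split the identity on each edge into the rank-one projector formed by the two messages and its complement, the excited part. The loop correction $Z_l$ is the contraction with the excited part on the edges of $l$ and the rank-one part elsewhere. Then~\cite{CC,Evenbly,MZ}
\begin{equation}
\ZZ=\sum_{\Gamma\ \text{compatible}}\ \prod_{l\in\Gamma}Z_l ,
\end{equation}
where the empty family contributes one.

\begin{defn}[Unbranched fixed point]
A fixed point is \emph{unbranched} if $Z_l=0$ for every branched loop.
\end{defn}

This holds whenever the tensors have a $\mathbb Z_2$ symmetry that fixes the messages and acts as $-1$ on the excited subspaces. A cycle correction is the trace of a product of matrices of size $\chi-1$. Thus $|Z_l|\le(\chi-1)x^{|l|}$ if $x$ bounds the norms of these matrices, which is why we keep a prefactor $A$ in the decay condition.

\section{Cluster Expansion}\label{sec:cluster}

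\subsection{Physical intuition behind the threshold}

The cluster expansion has no cancellations when every loop correction is negative. The worst case under the condition $|Z_l|\le Ax^{|l|}$ is therefore a gas of cycles with weights $-Ax^{|l|}$, which is the loop $O(n)$ model at $n=-A$. In this gas a long cycle gains weight by excluding other cycles. Long cycles therefore proliferate before $x$ reaches the self-avoiding-walk value $(2+\sqrt2)^{-1/2}$.

To locate this point, let a walker turn left or right at each vertex with amplitudes $p_\pm=xe^{\pm i\alpha}$. Amplitude is conserved if $p_++p_-=1$. A cycle entered from outside is traversed with a net number $\pm4$ of left turns, so its two orientations together have amplitude $2\cos(4\alpha)x^{|l|}$. This singles out the curve
\begin{equation}\label{eq:curve}
A=2\cos4\alpha,\qquad x=\frac1{2\cos\alpha}=x_A:=\frac{1}{\sqrt{2+\sqrt{2+A}}} .
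\end{equation}
Here $\alpha\in[0,\pi/8]$ for $0\le A\le2$, and $\alpha$ is imaginary for $A>2$. Conservation for a walker entering from the boundary will give convergence at $x_A$. For $A\le2$, conservation for a walker starting in the bulk will show that correlations at $x_A$ are long-ranged, which prevents convergence beyond it.

\subsection{Formal statements}

A \emph{cluster} $\W$ is a nonempty finite multiset of loops whose union is connected. If $l$ occurs $\eta_l$ times, set $|\W|=\sum_l\eta_l|l|$ and $Z_\W=\prod_lZ_l^{\eta_l}$. The cluster expansion is the Taylor series of $\log\ZZ$ in the variables $Z_l$. The series and its truncation at weight $m$ are~\cite{MZ}
\begin{equation}
\log\ZZ=\sum_\W\phi(\W)Z_\W,\qquad \tilde F_m=\sum_{|\W|\le m}\phi(\W)Z_\W .
\end{equation}
The Ursell coefficient $\phi(\W)$ depends only on the multiplicities and on which loops intersect. It has the alternating-sign property~\cite{SS}
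\begin{equation}\label{eq:sign}
(-1)^{\sum_l\eta_l-1}\phi(\W)\ge0 .
\end{equation}
The expansion \emph{converges absolutely} if $\sum_\W|\phi(\W)Z_\W|<\infty$. In that case $\ZZ\ne0$, and $\log\ZZ$ denotes the branch given by the series.

\begin{theorem}[Exact threshold]\label{thm:threshold}
Let $A>0$.

(a) Suppose that an unbranched fixed point on a patch of $N$ vertices satisfies $|Z_l|\le Ax^{|l|}$ with $0<x\le x_A$. Then its cluster expansion converges absolutely, and
\begin{equation}\label{eq:error}
|\log\ZZ-\tilde F_m|\le N\log\Big(\frac1{Ax_A^6}\Big)\Big(\frac{x}{x_A}\Big)^{m+1}.
\end{equation}

(b) Let $A\le2$ and $x>x_A$. There is an $R$ such that the following holds on every patch containing $\Omega_R$. If $|Z_l|\ge Ax^{|l|}$ for all cycles, the expansion does not converge absolutely. Moreover, there is a real network with $\chi=3$ and an unbranched fixed point with $|Z_l|=Ax^{|l|}$ on cycles for which $\tilde F_m\to-\infty$.
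\end{theorem}

For example, $x_1=2\sin(\pi/12)\approx0.5176$ and $x_2=1/2$. The AKLT norm network is unbranched with $Z_l=3^{1-|l|}$~\cite{KLT}, so part (a) with $A=3$ bounds its error per site by $O(0.69^m)$.

The loop $O(n)$ model on a patch has partition function and two-point function
\begin{equation}
Q_\Lambda=\sum_\Gamma\prod_{l\in\Gamma}nx^{|l|},\qquad
G_\Lambda(u,v)=\sum_{\gamma:u\to v}x^{|\gamma|}\frac{Q_{\Lambda\setminus\gamma}}{Q_\Lambda}.
\end{equation}
Here $\Gamma$ runs over compatible families of cycles in $\Lambda$, and $\gamma$ runs over self-avoiding paths in $\Lambda$, with $|\gamma|$ the number of edges.

\begin{theorem}[Nienhuis's critical point for negative $n$]\label{thm:nienhuis}
Let $-2\le n<0$ and $x_c=(2+\sqrt{2-n})^{-1/2}$.

(a) No $Q_\Lambda$ vanishes in the complex disk $|x|\le x_c$. The smallest positive zero of $Q_{\Omega_R}$ tends to $x_c$ as $R\to\infty$.

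(b) The free energy $\lim_R|\Omega_R|^{-1}\log Q_{\Omega_R}$ exists on this disk, is analytic in its interior, and is singular at $x_c$.

(c) For $0<x<x_c$, the function $G_\Lambda(u,v)$ is nonnegative and decays exponentially in the distance from $u$ to $v$, uniformly in $\Lambda$. At $x=x_c$,
\begin{equation}\label{eq:critical}
\sum_{v\in\partial\Omega_R}G_{\Omega_R}(u,v)\ge1\qquad\text{for all $R$ and all $u\in\Omega_R$.}
\end{equation}
\end{theorem}

Branched loops need not vanish exactly for the expansion to converge.

\begin{theorem}[Weak branching]\label{thm:branch}
Let $A>0$ and $0<x<y<x_A$. There is an $\epsilon=\epsilon(A,y)>0$ with the following property. If a fixed point on a patch of $N$ vertices satisfies $|Z_l|\le Ax^{|l|}\epsilon^{b(l)}$ for all loops, then its expansion converges absolutely, and Eq.~\eqref{eq:error} holds with $y$ in place of $x_A$.
\end{theorem}

\subsection{Toy example}

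Take a single hexagon, with parameters as in Eq.~\eqref{eq:curve}. A walker arriving from outside can turn left onto the hexagon, turn right $j$ times with $0\le j\le4$, and turn left to leave. Adding the mirror images of these walks and using $p_++p_-=1$, we get
\begin{equation}
\sum_{j=0}^4\big(p_+^2p_-^j+p_-^2p_+^j\big)=1-p_+p_-^5-p_-p_+^5=1-Ax^6 .
\end{equation}
The right side is the partition function with a negative loop weight. Each term on the left has positive real part, since its net number of left turns lies between $-2$ and $2$. Hence $Ax^6<1$, and the series for $\log(1-Ax^6)$ converges. On a large patch the same identity expresses the partition function through those of smaller patches, again with coefficients of positive real part.

\section{Benchmark: Honeycomb Ising Model}\label{sec:ising}

\subsection{BP vacua}

Consider the zero-field ferromagnet at inverse temperature $\beta$, and put $t=\tanh\beta$. Uniform positive messages correspond to a cavity field $u$ with $\tanh u=t\tanh2u$. The paramagnetic solution $u=0$ always exists. For $t>1/2$, that is $\beta>\beta_{\rm BP}$, there are also two magnetized solutions, with $\tanh^2u=2t-1$. We cap each edge leaving the patch with the chosen message. This makes the uniform messages a fixed point on the patch, and it changes the free energy only by a boundary term.

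The BP marginals are $p(s)\propto e^{3us}$ and $p(s,s')\propto e^{\beta ss'+2u(s+s')}$. Let $\varphi(s)$ be the spin standardized to mean zero and variance one under $p$. Then
\begin{equation}\label{eq:kernel}
\kappa(s,s'):=\frac{p(s,s')}{p(s)p(s')}=1+\theta\,\varphi(s)\varphi(s'),\qquad
\theta=\frac{t\,(1-\tanh^22u)}{1-\tanh^2u}.
\end{equation}
We have $\ZZ=\mathbb E\prod_{vw}\kappa(s_v,s_w)$, where the product is over edges and the spins are independent with law $p$. The two terms of $\kappa$ are the rank-one and excited parts of an edge. Since $\mathbb E\varphi^3=-2\sinh3u$ and $b(l)$ is even,
\begin{equation}\label{eq:isingloop}
Z_l=\theta^{|l|}(2\sinh3u)^{b(l)} .
\end{equation}
Here $\theta=t$ at the paramagnetic solution, and $\theta=(1-t)/(2t)$ at the magnetized ones.

\subsection{Convergence around each vacuum}

We say that an expansion \emph{converges exponentially} if there are $C,\delta>0$ such that $|\log\ZZ-\tilde F_m|\le CNe^{-\delta m}$ for all patches and all $m$.

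\begin{theorem}[Ising model]\label{thm:ising}
Let $\beta_{\rm BP}<\beta_*<\beta_c$ be as in Eq.~\eqref{eq:three}.

(a) The paramagnetic expansion converges absolutely on every patch if and only if $\beta\le\beta_*$. It converges exponentially for $\beta<\beta_*$.

(b) There is a $\beta_1>\beta_{\rm BP}$ such that both magnetized expansions converge absolutely and exponentially for $\beta_{\rm BP}<\beta<\beta_1$.

(c) For $\beta>\beta_c$, neither magnetized expansion converges exponentially.
\end{theorem}

Part (a) is Theorem~\ref{thm:threshold} with $A=1$, because $\tanh\beta_*=x_1$. It holds equally for couplings $\pm1$ of arbitrary signs. Beyond $\beta_*$ the truncations $\tilde F_m$ may still converge, but on large patches they can do so only through cancellations.

For part (b), note that $\theta<1/2<x_1$ and that $u\to0$ as $\beta\downarrow\beta_{\rm BP}$. By Eq.~\eqref{eq:isingloop}, Theorem~\ref{thm:branch} applies with $A=1$, $x=1/2$ and $y=0.51$. Thus, just above $\beta_{\rm BP}$, three different fixed points give exponentially convergent series for the same bulk free energy. The argument relies on $\beta_*$ being strictly larger than $\beta_{\rm BP}$.

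Part (c) follows from phase coexistence and is proved in Appendix~\ref{app:ordered}. It agrees with the slow convergence observed in the ordered phase on the square lattice~\cite{MZ}.

\section{Discussion}\label{sec:discussion}

For unbranched honeycomb networks with prefactor $A\le2$, absolute convergence of the cluster expansion ends at the critical point of the loop $O(-A)$ model, and we have determined that point. Subdividing every edge doubles the cycle lengths and preserves compatibility. The corresponding threshold on the heavy-hexagon lattice is therefore $\sqrt{x_A}$.

Three questions remain open. First, for $A>2$ we prove only that $x\le x_A$ is sufficient. For large $A$ it is not necessary: cycles have length at least six, so the case $A=2$ already gives convergence for $x\le\frac12(2/A)^{1/6}$, whereas $x_A\sim A^{-1/4}$. We do not know whether optimality fails as soon as $A>2$. Second, our $\beta_1$ is not explicit, and we do not know whether the magnetized truncations converge on the whole interval $(\beta_{\rm BP},\beta_c)$. Third, the method uses the geometry of the honeycomb lattice and gives no exact threshold for the square lattice.

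\newpage
\section*{Supplementary Material}
\appendix

\section{Convergence via Positivity}

In set-theoretic expressions we identify a loop, path or cluster with its set of vertices. Given loop weights $w_l\ge0$ and a finite set $U$ of vertices, define
\begin{equation}
\Xi(U)=\sum_{\Gamma\ \text{compatible in }U}\ \prod_{l\in\Gamma}(-w_l),\qquad
\nu(\W)=|\phi(\W)|\prod_lw_l^{\eta_l}.
\end{equation}
We regard $\nu$ as a positive measure on clusters. Sorting families by the loop through a vertex $v\in U$ gives
\begin{equation}\label{eq:rec}
\Xi(U)=\Xi(U\setminus v)-\sum_{l:\,v\in l\subseteq U}w_l\,\Xi(U\setminus l).
\end{equation}
This recursion also holds for complex weights. The next lemma is a version of the theorem of Refs.~\cite{Shearer,SS}.

\begin{lemma}[Positivity criterion]\label{lem:shearer}
For a patch $\Lambda$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\nu\{\W\subseteq\Lambda\}<\infty$.
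\item[(ii)] $\Xi(U)>0$ for all $U\subseteq\Lambda$.
\item[(iii)] There is a positive function $\Psi$ such that $\Psi(U)\le\Psi(U\setminus v)-\sum_{l:\,v\in l\subseteq U}w_l\Psi(U\setminus l)$ for all $v\in U\subseteq\Lambda$.
\end{enumerate}
When they hold, every $U\subseteq\Lambda$ satisfies
\begin{equation}\label{eq:exp}
\Xi(U)=\exp\big(-\nu\{\W\subseteq U\}\big).
\end{equation}
\end{lemma}

\begin{proof}
Condition (i) and Eq.~\eqref{eq:sign} give Eq.~\eqref{eq:exp}, and hence (ii). Given (ii), take $\Psi=\Xi$ in (iii).

Assume (iii), and let $Y(U)$ be the partition function for arbitrary complex weights $|z_l|\le w_l$. We show by induction on $|U|$ that $|Y|/\Psi$ is nondecreasing under inclusion. Indeed, the recursion and the induction hypothesis give
\[
|Y(U)|\ge\frac{|Y(U\setminus v)|}{\Psi(U\setminus v)}\Big[\Psi(U\setminus v)-\sum_{l:\,v\in l\subseteq U}w_l\Psi(U\setminus l)\Big]\ge\frac{|Y(U\setminus v)|}{\Psi(U\setminus v)}\,\Psi(U).
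\]
Since $Y(\emptyset)=1$, the polynomial $Y(\Lambda)$ has no zero on the closed polydisk $|z_l|\le w_l$. The Taylor series of its logarithm therefore converges absolutely there, which is (i).
\end{proof}

\begin{lemma}[Extensive bound]\label{lem:peel}
Suppose that every hexagonal face has weight $a>0$, and that $\Xi(U)>0$ for all $U\subseteq\Omega_R$. Then $\Xi(U)\ge a^{|U|}$ for all $U\subsetneq\Omega_R$.
\end{lemma}

\begin{proof}
If $U\neq\emptyset$, some edge joins a vertex $v\in U$ to a vertex $v'\in\Omega_R\setminus U$. Let $H\subseteq\Omega_R$ be a face containing this edge, and put $U'=U\cup H$. By Eq.~\eqref{eq:exp}, $\Xi$ is nonincreasing under inclusion. Equation~\eqref{eq:rec} then gives
\[
0<\Xi(U')\le\Xi(U'\setminus v')-a\,\Xi(U'\setminus H)\le\Xi(U)-a\,\Xi(U\setminus v).
\]
Induction on $|U|$ completes the proof.
\end{proof}

\section{The Walk Identity}

From now on, unless stated otherwise, $w_l=Ax^{|l|}$ on cycles and $w_l=0$ on branched loops. Thus $\Xi(U)=Q_U$ at $n=-A$. In this appendix $A\ge0$, $x=x_A$, $\alpha$ is given by Eq.~\eqref{eq:curve}, and $\Omega=\Omega_R$.

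Fix a directed edge $e=(v_0,v_1)$ with $v_1\in\Omega$, and call its midpoint the \emph{source}. A \emph{walk} is a nonbacktracking sequence of adjacent vertices $\omega=(v_0,v_1,\dots,v_{k+1})$, with $k\ge0$, in which $v_1,\dots,v_k$ are distinct and lie in $\Omega$. Put $\omega^\circ=\{v_1,\dots,v_k\}$. Let $\tau(\omega)$ be the number of left turns minus the number of right turns at these $k$ vertices, and define the amplitude $a(\omega)=x^ke^{i\alpha\tau(\omega)}$. The walk is \emph{open} if $v_{k+1}\in\Omega\setminus\omega^\circ$, a \emph{lasso} if $v_{k+1}\in\omega^\circ$, and \emph{exiting} if $v_{k+1}\notin\Omega$.

Define $\tilde\Xi$ like $\Xi$, but with the cycle weights
\begin{equation}
\tilde w_l=x^{|l|}\times
\begin{cases}
2\cos4\alpha&\text{if the source is outside $l$,}\\
e^{\pm6i\alpha}&\text{if the source is on $l$,}\\
2\cos8\alpha&\text{if the source is inside $l$.}
\end{cases}
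\end{equation}
In the middle case the sign is $+$ if $e$ orients $l$ counterclockwise.

\begin{lemma}[Walk identity]\label{lem:identity}
With this notation,
\begin{equation}\label{eq:identity}
\tilde\Xi(\Omega)=\sum_{\omega\ \mathrm{exiting}}a(\omega)\,\Xi(\Omega\setminus\omega^\circ).
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega$ be an open walk ending at $v$, and let $l\subseteq\Omega\setminus\omega^\circ$ be a cycle through $v$. We claim that the lassos which follow $\omega$ and then go once around $l$ have total amplitude $a(\omega)\tilde w_l$. We use the fact that a counterclockwise cycle has net turn $+6$.

If the last edge of $\omega$ lies on $l$, then $\omega=(v_0,v_1)$ and the source is on $l$. Only the direction of $e$ avoids backtracking, and it gives net turn $\pm6$. Otherwise both directions are allowed, and the curve from the source to $v$ meets $l$ only at $v$. It therefore stays on one side of $l$.
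\begin{itemize}
\item If it is outside, $v$ is a convex corner of $l$. Going counterclockwise, the other vertices of $l$ contribute $+5$ and the turn from $\omega$ onto $l$ contributes $-1$. The total is $+4$.
\item If it is inside, $v$ is a reflex corner. The two contributions are now $+7$ and $+1$, and the total is $+8$.
\end{itemize}
The clockwise direction gives the opposite totals. This proves the claim.

Put $q(\omega)=a(\omega)\tilde\Xi(\Omega\setminus\omega^\circ)$. An open walk has two one-step extensions, whose amplitudes sum to $2x\cos\alpha\;a(\omega)=a(\omega)$. Apply Eq.~\eqref{eq:rec} to $\tilde\Xi(\Omega\setminus\omega^\circ)$ at the endpoint $v$ and multiply by $a(\omega)$. By the claim,
\[
q(\omega)=\sum_{\omega'\ \text{one-step extension of }\omega}q(\omega')\ -\sum_{\omega''=\omega\ \text{followed by a cycle}}q(\omega'').
\]
Now sum over the finitely many open walks. Each walk with $k\ge1$ occurs exactly once as $\omega'$, and each lasso occurs exactly once as $\omega''$. The lassos cancel, and so do the open walks with $k\ge1$. What remains is $\tilde\Xi(\Omega)=\sum_{\omega\ \rm exiting}q(\omega)$.

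An exiting walk joins the source to the boundary of $P_R$. The source is therefore outside every cycle in $\Omega\setminus\omega^\circ$, so that $\tilde\Xi(\Omega\setminus\omega^\circ)=\Xi(\Omega\setminus\omega^\circ)$.
\end{proof}

\subsection{A source on the boundary}

\begin{prop}[Positivity at $x_A$]\label{prop:positive}
For every $A\ge0$ and $x=x_A$, we have $\Xi(U)>0$ for all finite $U$.
\end{prop}

\begin{proof}
Fix $R$ and choose $e$ with $v_0\notin\Omega$. The source is outside every cycle in $\Omega$, so $\tilde\Xi(\Omega)=\Xi(\Omega)$.

An exiting walk traces a simple curve in $P_R$ that meets the boundary perpendicularly at both ends. Close it with the counterclockwise boundary arc from its end to the source. Since $P_R$ is convex, this arc turns through an angle $\vartheta\in[0,2\pi]$. The closed curve has total turning $2\pi=\pi\tau(\omega)/3+\pi+\vartheta$, so $|\tau(\omega)|\le3$. It follows that $\operatorname{Re}a(\omega)>0$, both for $\alpha\in[0,\pi/8]$ and for imaginary $\alpha$. At least one exiting walk exists.

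Let $I$ be the set of $A\ge0$ for which $\Xi(U)>0$ at $x=x_A$ for all $U\subseteq\Omega$. It contains $0$ and is open in $[0,\infty)$. Let $A>0$ be a limit of points of $I$. Lemma~\ref{lem:peel} and continuity give $\Xi(U)\ge(Ax_A^6)^{|U|}>0$ for all $U\subsetneq\Omega$. The real part of Eq.~\eqref{eq:identity} then gives $\Xi(\Omega)>0$. Thus $I$ is also closed, and $I=[0,\infty)$. Every finite set lies in some $\Omega_R$.
\end{proof}

\subsection{A source in the bulk}

\begin{prop}[Long-range correlations at $x_A$]\label{prop:long}
If $0<A\le2$, $n=-A$ and $x=x_A$, then Eq.~\eqref{eq:critical} holds.
\end{prop}

\begin{proof}
Choose $e$ with $v_1=u$. At most one cycle of a compatible family contains $e$, and all the other weights are real. Hence $\operatorname{Re}\tilde\Xi(\Omega)$ is obtained by replacing each $\tilde w_l$ with its real part. Since $0\le\alpha\le\pi/8$, we have $\cos8\alpha\le\cos4\alpha$ and $\cos6\alpha\le\cos4\alpha\le2\cos4\alpha$. Thus $d_l:=w_l-\operatorname{Re}\tilde w_l\ge0$. Expanding each factor $-\operatorname{Re}\tilde w_l=-w_l+d_l$ gives
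\[
\operatorname{Re}\tilde\Xi(\Omega)=\sum_{\Gamma\ \text{compatible in }\Omega}\Big(\prod_{l\in\Gamma}d_l\Big)\,\Xi\Big(\Omega\setminus\bigcup_{l\in\Gamma}l\Big)\ge\Xi(\Omega),
\]
because all terms are nonnegative by Proposition~\ref{prop:positive}.

As $\alpha$ is real, $|a(\omega)|=x^k\le x^{k-1}$. An exiting walk is determined by $(v_1,\dots,v_k)$, which is a self-avoiding path with $k-1$ edges from $u$ to $\partial\Omega$. Apply the triangle inequality to Eq.~\eqref{eq:identity} and divide by $\Xi(\Omega)$.
\end{proof}

\section{Closing Paths into Cycles}

Fix $A>0$ and a vertex $o\in\Omega_1$, and let $x>0$ vary. The cluster measure $\nu=\nu_x$ on the whole lattice is invariant under lattice symmetries, and $\nu_x(\W)$ is proportional to $x^{|\W|}$. Let $V(\W)\le|\W|$ be the number of vertices of $\W$, and put
\begin{equation}
f(x)=\sum_{\W\ni o}\frac{\nu_x(\W)}{V(\W)}=\sum_kf_kx^k,\qquad f_k\ge0 .
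\end{equation}
Sharing each cluster equally among its vertices gives
\begin{equation}\label{eq:density}
\nu_x\{\W\subseteq\Lambda\}=|\Lambda|\sum_kf_{k,\Lambda}x^k,\qquad 0\le f_{k,\Lambda}\le f_k,\qquad \lim_{R\to\infty}f_{k,\Omega_R}=f_k .
\end{equation}
If $f(x)<\infty$, Lemma~\ref{lem:shearer} shows that $\Xi$ is positive on all finite sets. Conversely, such positivity implies $f(x)\le\log(1/(Ax^6))$, by Lemma~\ref{lem:peel}, Eq.~\eqref{eq:exp} and Fatou's lemma. Therefore
\begin{equation}\label{eq:equiv}
f(x)<\infty\iff\Xi(U)>0\text{ for all finite }U\iff\nu_x\{\W\subseteq\Omega_R\}<\infty\text{ for all }R .
\end{equation}
Let $x_*$ be the radius of convergence of $f$. Proposition~\ref{prop:positive} gives $x_*\ge x_A$. Also $x_*\le1$, since the clusters formed from a single cycle $l$ have infinite mass once $Ax^{|l|}\ge1$.

For a finite set $X$ of vertices and a self-avoiding path $\gamma$, define
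\begin{equation}
D_x(X)=\exp\nu_x\{\W:\W\cap X\ne\emptyset\},\qquad g_x(\gamma)=x^{|\gamma|}D_x(\gamma),\qquad \KK(x)=\sum_{\gamma\ \text{from }o}g_x(\gamma).
\end{equation}
The last sum includes the path of length zero, so $\KK\ge1$. The function $D_x$ increases with $x$, and
\begin{equation}\label{eq:submult}
D_x(X\cup X')\le D_x(X)D_x(X').
\end{equation}
When $f(x)<\infty$, Eq.~\eqref{eq:exp} shows that $\Xi(\Lambda\setminus X)/\Xi(\Lambda)$ increases to $D_x(X)$ as $\Lambda\uparrow\HH$. For $x<x_*$ this limit is finite, because $\nu_x\{\W\ni o\}\le xf'(x)$. Dividing Eq.~\eqref{eq:rec} by $\Xi(U)$ and letting $U\uparrow\HH$, we obtain
\begin{equation}\label{eq:cycles}
A\sum_{\text{cycles }l\ni o}x^{|l|}D_x(l)=D_x(o)-1<\infty\qquad(x<x_*).
\end{equation}
The next proposition transfers this bound from cycles to paths.

\begin{prop}[Finite susceptibility]\label{prop:close}
For every $A>0$ and $0<x<x_*$, we have $\KK(x)<\infty$.
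\end{prop}

\begin{proof}
Suppose that $\KK(x)=\infty$, and fix $y\in(x,x_*)$. We will contradict Eq.~\eqref{eq:cycles} at $y$.

\emph{Step 1: bridges.} Choose a linear height function $h$ on the plane that has unit gradient and is injective on vertices. A \emph{bridge} is a self-avoiding path with at least one edge whose first vertex is its lowest and whose last vertex is its highest. Let $\BB$ be the set of bridges modulo lattice translations.

Cut a self-avoiding path $\gamma$ from $o$ at its lowest vertex, and read both halves starting from there. Cut each half at its highest vertex, cut the remainder at its lowest vertex, and continue in this way. The pieces of each half are alternately bridges and reversed bridges, and their height spans strictly decrease. Each half therefore gives a set of distinct elements of $\BB$, and the ordered pair of these sets determines $\gamma$. By Eq.~\eqref{eq:submult},
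\[
\KK(x)\le D_x(o)+\prod_{B\in\BB}\big(1+g_x(B)\big)^2 .
\]
Hence $\sum_{B\in\BB}g_x(B)=\infty$. For infinitely many $k$, the bridges of length $k$ thus have total weight at least $k^{-2}$. Up to translation they have $O(k^2)$ possible pairs of endpoints. For each such $k$ there is consequently a set $\BB_k$ of bridges of length $k$, all with the same endpoints, such that
\[
\sum_{B\in\BB_k}g_x(B)\ge ck^{-4},
\]
where $c>0$ does not depend on $k$.

\emph{Step 2: spacers.} Choose $\delta>0$ with $e^\delta<y/x$. Since $\nu_x\{\W\ni o\}<\infty$, there is an $r>0$ such that the clusters containing $o$ with Euclidean diameter at least $r$ have mass at most $\delta$.

The three edge vectors at a vertex sum to zero, so every vertex has a higher and a lower neighbor. Each step changes $h$ by at least a fixed positive amount. There is thus an $s$, independent of $k$, such that every vertex is the start of an ascending path and of a descending path which have length at most $s$, change $h$ by at least $r$, and end on the sublattice of $o$.

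Attach one such path below and one above all the bridges in $\BB_k$, and translate the results to start at $o$. We call them \emph{blocks}. They are bridges of a common length $L\le k+2s$ from $o$ to $o+z$, where $z$ is a lattice translation with $h(z)>0$. Any concatenation of translated blocks is self-avoiding.

\emph{Step 3: cycles.} Choose a lattice translation $z'$ such that the lines $o+\mathbb Rz$ and $o+z'+\mathbb Rz$ are more than $2L+r$ apart. Form a chain of $M$ arbitrary blocks starting at $o$, and another starting at $o+z'$. Each chain stays within distance $L$ of its line. The $2M$ original bridges $B_1,\dots,B_{2M}$ inside these blocks are therefore at mutual distance at least $r$.

Fix a self-avoiding path $\sigma$ from $o$ to $o+z'$. Choose $j$, independently of $M$, so large that $\sigma-jz$ lies strictly below both chains and $\sigma+(M+j)z$ lies strictly above them. Prolong each chain at both ends by $j$ copies of one fixed block. The prolonged chains are disjoint. Each of the two translates of $\sigma$ contains a subpath that joins the prolonged chains and meets them only at its ends.

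These two subpaths, together with the parts of the chains between them, form a cycle $l\ni o$ containing all $2M$ chosen blocks. Its length is at most $2ML+C$, with $C$ independent of $M$. Different choices of blocks give different cycles, since the blocks can be read off by following $l$ upward from $o$ and from $o+z'$.

\emph{Step 4: weights.} A cluster of diameter less than $r$ meets at most one $B_i$. The clusters of diameter at least $r$ that meet a given $B_i$ have mass at most $\delta(k+1)$. Hence
\[
D_y(l)\ge D_x(l)\ge\prod_{i=1}^{2M}e^{-\delta(k+1)}D_x(B_i).
\]
Summing over the choices of blocks and using $y<1$, we find
\[
\sum_{\text{cycles }l\ni o}y^{|l|}D_y(l)\ge y^C\Big[y^{2s}\,(y/x)^k\,e^{-\delta(k+1)}\,ck^{-4}\Big]^{2M}.
\]
Fix $k$ from Step 1 so large that the bracket exceeds one, and let $M\to\infty$. The left side is then infinite, contradicting Eq.~\eqref{eq:cycles}.
\end{proof}

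\section{Proofs of the Main Theorems}

Let $0<A\le2$. By Proposition~\ref{prop:long}, the paths from $o$ to $\partial\Omega_R$ contribute at least one to $\KK(x_A)$ for every $R$. The sets $\partial\Omega_R$ are disjoint, so $\KK(x_A)=\infty$. Proposition~\ref{prop:close} now gives $x_A\ge x_*$. We already have the reverse inequality, so
\begin{equation}\label{eq:main}
x_*=x_A\qquad(0<A\le2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) We have $|\phi(\W)Z_\W|\le(x/x_A)^{|\W|}\nu_{x_A}(\W)$. For every $A>0$, Proposition~\ref{prop:positive}, Lemma~\ref{lem:peel} and Eq.~\eqref{eq:exp} give $\nu_{x_A}\{\W\subseteq\Lambda\}\le N\log(1/(Ax_A^6))$. This proves absolute convergence, and summing over $|\W|>m$ gives Eq.~\eqref{eq:error}.

(b) By Eqs.~\eqref{eq:equiv} and \eqref{eq:main}, $\nu_x\{\W\subseteq\Omega_R\}=\infty$ for some $R$. This proves the first assertion.

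For the second we use the standard vertex representation of a loop gas. Take the bond space $\mathbb R\oplus\mathbb R^2$, with basis labels $0$ and $1,2$. Let $J$ be the rotation of $\mathbb R^2$ through an angle $\psi$ with $2\cos6\psi=-A$. Order the legs at each vertex counterclockwise and set
\[
T_{000}=1,\qquad T_{ij0}=T_{0ij}=T_{j0i}=xJ_{ij}\quad(i,j\in\{1,2\}),
\]
with all other entries zero. Fix the indices leaving the patch to $0$. The basis vector $0$ on every directed edge is an unbranched fixed point. A cycle collects $xJ$ at each right turn and $xJ^{-1}$ at each left turn, so $Z_l=x^{|l|}\operatorname{tr}J^{\pm6}=-Ax^{|l|}$. By Eq.~\eqref{eq:sign}, $\tilde F_m=-\nu_x\{\W\subseteq\Lambda:|\W|\le m\}$, which tends to $-\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nienhuis}]
Put $A=-n$, so that $x_c=x_A=x_*$ and $f(x_c)<\infty$.

(a) The Taylor series of $-\log Q_\Lambda$ is the series in Eq.~\eqref{eq:density}. It converges on $|x|\le x_c$, so $Q_\Lambda$ has no zero there. For $\Lambda=\Omega_R$, its radius of convergence is the smallest modulus of a zero. Its coefficients are nonnegative, so by Pringsheim's theorem this radius is itself a zero. For any $x>x_c$, Eq.~\eqref{eq:equiv} shows that the series diverges once $R$ is large. The smallest positive zero then lies in $(x_c,x]$.

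(b) By Eq.~\eqref{eq:density} and dominated convergence, the free energy equals $-f(x)$ on the closed disk. The series $f$ has nonnegative coefficients and radius $x_c$, so Pringsheim's theorem makes $x_c$ a singular point.

(c) Let $x<y<x_c$. The ratios $Q_{\Lambda\setminus\gamma}/Q_\Lambda$ lie between $1$ and $D_x(\gamma)\le D_y(\gamma)$. Therefore
\[
0\le G_\Lambda(u,v)\le\sum_{\gamma:u\to v}(x/y)^{|\gamma|}g_y(\gamma)\le\KK(y)\,(x/y)^{\operatorname{dist}(u,v)},
\]
and $\KK(y)<\infty$ by Proposition~\ref{prop:close}. The statement at $x_c$ is Proposition~\ref{prop:long}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:branch}]
Fix $y'\in(y,x_A)$. Since $x_A\le x_*$, the number $\KK=\KK(y')$ is finite.

We first bound the branched loops through a vertex $v$. Let $l\ni v$ have $b\ge2$ vertices of degree three. Cut $l$ at these vertices and at $v$, and cut each closed piece once more. This gives $k\le3b+2\le4b$ self-avoiding paths, which form the edges of a connected multigraph. Detaching one end of each edge outside a spanning tree turns the multigraph into a tree rooted at $v$. Thus $l$ is specified by a rooted plane tree with $k$ edges and, for each edge, a self-avoiding path starting at $v$ or at the end of its parent's path. There are at most $4^k$ such trees. By Eq.~\eqref{eq:submult},
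\[
\sum_{l\ni v,\ b(l)=b}y'^{\,|l|}D_{y'}(l)\le\sum_{k=1}^{4b}(4\KK)^k\le(8\KK)^{4b}.
\]
We can therefore choose $\epsilon>0$ so small that
\begin{equation}\label{eq:small}
A\sum_{\text{branched }l\ni v}\epsilon^{b(l)}y'^{\,|l|}D_{y'}(l)\le1-\frac y{y'} .
\end{equation}

Let $\Psi(U)=(y/y')^{|U|}\,\Xi_{y'}(U)>0$, where $\Xi_{y'}$ has cycle weights $Ay'^{\,|l|}$. A cycle $l$ has $|l|$ vertices, so Eq.~\eqref{eq:rec} becomes
\begin{equation}\label{eq:psi}
\Psi(U)=\frac y{y'}\,\Psi(U\setminus v)-\sum_{\text{cycles }l:\,v\in l\subseteq U}Ay^{|l|}\Psi(U\setminus l).
\end{equation}
Any loop $l$ has at most $|l|$ vertices. For $v\in l\subseteq U$, Eq.~\eqref{eq:exp} thus gives $\Psi(U\setminus l)\le(y'/y)^{|l|}D_{y'}(l)\Psi(U\setminus v)$. With Eq.~\eqref{eq:small} this yields
\[
\sum_{\text{branched }l:\,v\in l\subseteq U}Ay^{|l|}\epsilon^{b(l)}\Psi(U\setminus l)\le\Big(1-\frac y{y'}\Big)\Psi(U\setminus v).
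\]
Combining this with Eq.~\eqref{eq:psi}, we see that $\Psi$ satisfies condition (iii) of Lemma~\ref{lem:shearer}, on every patch, for the weights $Ay^{|l|}\epsilon^{b(l)}$ on all loops. By Lemma~\ref{lem:peel}, the cluster measure for these weights has mass at most $N\log(1/(Ay^6))$ on $\Lambda$. The term $|\phi(\W)Z_\W|$ is at most $(x/y)^{|\W|}$ times the mass of $\W$, and the theorem follows.
\end{proof}

\section{The Ordered Phase}\label{app:ordered}

\begin{proof}[Proof of Theorem~\ref{thm:ising}(c)]
Let $\beta>\beta_c$ and $u\ne0$. On $\Omega_R$, multiply the excited part of every edge by $\lambda$. This replaces $\kappa$ in Eq.~\eqref{eq:kernel} with $\kappa_\lambda=1+\lambda(\kappa-1)$. Call the resulting contraction $\ZZ(\lambda)$, and set $F_R(\lambda)=N^{-1}\log\ZZ(\lambda)$. The $m$th Taylor coefficient of $F_R$ at zero is $(\tilde F_m-\tilde F_{m-1})/N$. Exponential convergence would make $F_R$ analytic and bounded, uniformly in $R$, on a disk of radius greater than one. For small $\eta>0$ we would then have
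\begin{equation}\label{eq:smooth}
F_R(1+\eta)+F_R(1-\eta)-2F_R(1)=O(\eta^2)\qquad\text{uniformly in }R .
\end{equation}

Let $\langle\cdot\rangle_\pm$ be the plus and minus Gibbs states on $\HH$. They are invariant under lattice symmetries, are exchanged by the spin flip, and have nonzero magnetization for $\beta>\beta_c$~\cite{Ising}. For real $\lambda$ near one, $\kappa_\lambda$ is positive, and $\ZZ(\lambda)/\ZZ(1)$ is the expectation of $\prod_{vw}\kappa_\lambda/\kappa$ in the Ising measure on $\Omega_R$ with the capped boundary. The restrictions of $\langle\cdot\rangle_\pm$ to $\Omega_R$ have density at most $e^{O(R)}$ with respect to this measure, because only boundary terms differ. There are $\frac32N-O(R)$ edges, so Jensen's inequality gives, for either sign,
\[
\liminf_{R\to\infty}\big[F_R(\lambda)-F_R(1)\big]\ge\tfrac32\big\langle\log(\kappa_\lambda/\kappa)\big\rangle_\pm
=\tfrac32(\lambda-1)\big(1-\langle1/\kappa\rangle_\pm\big)+O\big((\lambda-1)^2\big).
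\]
Now $1/\kappa\propto e^{-\beta ss'+u(s+s')}$, whose odd part under the spin flip is a nonzero multiple of $s+s'$. Hence $\langle1/\kappa\rangle_+\ne\langle1/\kappa\rangle_-$. Use the state with the smaller value at $\lambda=1+\eta$, and the other state at $\lambda=1-\eta$. The lower limit of the left side of Eq.~\eqref{eq:smooth} is then at least $\frac32\eta\,|\langle1/\kappa\rangle_+-\langle1/\kappa\rangle_-|-O(\eta^2)$. This is a contradiction for small $\eta$.
\end{proof}

\end{document}
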